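# Breaking the $K\sqrt T$ Barrier for Contextual Bandits With Monotone Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider contextual bandits with $N$ ordered contexts, $K$ ordered actions and arbitrary rewards, where the benchmark is the best monotone policy. The general bound for bandits with expert advice is $\widetilde O(K\sqrt T)$, while the standard lower bound is $\Omega(\sqrt{KT})$. We show that the lower bound has the right exponent. For every fixed $\alpha>0$, a polynomial-time algorithm has regret $\widetilde O(K^{1/2+\alpha}\sqrt T)$ against any oblivious adversary. More generally, its regret against policies of total variation $V$ is $\widetilde O(K^{\alpha}\sqrt{(K+V)T})$. Against an adaptive adversary, we prove that $\Omega(K\sqrt T)$ is unavoidable. As an application, the regret exponent for pricing against monotone policies is $2/3$, as it is without contexts.

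## 1 Introduction

We consider regret minimization when contexts and actions are both ordered. In round $t\in[T]$, the learner sees a context $x_t\in[N]$, picks an action $a_t\in[K]$, and observes only its own reward $r_t(a_t)\in[0,1]$. Its regret against a class $\Pi$ of policies $\pi:[N]\to[K]$ is

$$R_T(\Pi):=\max_{\pi\in\Pi}\ \mathbb E\Big[\sum_{t=1}^T\big(r_t(\pi(x_t))-r_t(a_t)\big)\Big].$$

Our main interest is the class $\Pi^\uparrow$ of nondecreasing policies. Such policies charge more for better items, bid more for more valuable impressions, or give larger doses to heavier patients. Only the benchmark is monotone. The rewards need not be smooth, unimodal or stationary.

Two classical bounds apply [ACFS02]. Exp4 has regret $O(\sqrt{KT\ln|\Pi^\uparrow|})=\widetilde O(K\sqrt T)$, and a single context already forces regret $\Omega(\sqrt{KT})$. For $N\ge K$, we know of no better upper bound, even for i.i.d. data. Exp4 pays one factor $\sqrt K$ for bandit feedback and another because a monotone policy has up to $K-1$ thresholds.

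> Must these two costs multiply, or is competing with all monotone policies about as easy as competing with the best fixed action?

We determine the optimal exponent of $K$. It is $1/2$ when the data do not react to the learner, and $1$ when they may. In the first case our bounds still differ by a subpolynomial factor. We leave open whether that factor can be made polylogarithmic, and whether the same rate is possible for a learner that must itself follow a monotone policy in every round.

### 1.1 Main Contributions

Our algorithm competes with the larger class $\Pi_V$ of policies satisfying $\sum_x|\pi(x+1)-\pi(x)|\le V$. Note that $\Pi^\uparrow\subseteq\Pi_{K-1}$.

**Theorem (informal version of Theorem 3.1).** *For every fixed $\alpha>0$, regret $\widetilde O(K^\alpha\sqrt{(K+V)T})$ against $\Pi_V$ is achievable when the adversary is oblivious.*

Exp4 gives $\widetilde O(\sqrt{K(1+V)T})$ for this class, so a product is replaced by a sum. Discretizing prices gives the following improvement over the $\widetilde O(T^{3/4})$ bound that Exp4 yields.

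**Corollary (informal version of Corollary 3.2).** *Posted pricing and first-price bidding with one-bit feedback admit regret $\widetilde O(T^{2/3+\alpha})$ against monotone policies.*

The improvement requires obliviousness.

**Theorem (informal version of Theorem 3.3).** *An oblivious adversary can force regret $\Omega(\sqrt{(K+V)T})$ against $\Pi_V$. An adaptive adversary can force $\Omega(\sqrt{K(1+V)T})$ against $\Pi_V$ and $\Omega(K\sqrt T)$ against $\Pi^\uparrow$.*

### 1.2 Challenges and Techniques

**A Failed Approach: Refining a Coarse Policy.** Divide the actions into $m$ consecutive groups. A monotone choice of groups has about $m$ parameters and leaves $K/m$ actions per context. The product is $K$ for every $m$, which suggests refining the groups step by step. However, one action says nothing about its neighbors, so evaluating a group means searching it. Searching at every context costs as much as Exp4. Searching all groups at a few common contexts also fails, because those contexts appear too rarely.

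**Learning Relative to a Baseline.** We first aim lower. Given a stream of baseline actions, we try to recover a small fraction of the comparator's advantage over it. We may then ignore contexts where the baseline is better, and abandon an experiment once it has lost enough. A boosting step turns this guarantee into a regret bound.

**Spreading the Search Over Contexts.** We evaluate a group recursively, on a random sample of context intervals. Each group draws its own sample. Passing to subgroups multiplies the number of experiments at a context, and independent sampling divides it again. For a comparator of small variation, the two effects nearly cancel.

**Committing While Gain Remains.** Rewards change over time, so a group that has done well may have nothing left to offer. We measure quality by an index that is nearly subadditive in time. We commit to a random group as its index crosses a random threshold. With sufficient probability its index later crosses the next threshold, which proves that some gain was still ahead.

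### 1.3 Related Works

**General Policy Classes.** The rate $\sqrt{KT\ln|\Pi|}$ of Exp4 is nearly optimal for worst-case classes [SL16], and it is also the rate that recent oracle-efficient algorithms attain up to logarithms [BH26]. Better rates are known for sparse rewards, as in multiclass classification [ECKMM24]. Our rewards may be dense.

**Nonparametric Policies and Auctions.** Cesa-Bianchi et al. [CGGG17] study Lipschitz policies under Lipschitz-type conditions on the losses. For scalar contexts they obtain $\widetilde O(T^{3/4})$ with bandit feedback, and $\widetilde O(T^{2/3})$ with richer one-sided feedback. For first-price auctions, Han et al. [HZFOW20] assume that competing bids are observed. Balseiro et al. [BGMMS19] obtain $\widetilde O(T^{2/3})$ with one-bit feedback when values are stochastic and independent of competing bids.

**The Price of Adaptivity.** Filmus et al. [FHMM24] separate oblivious and adaptive adversaries in realizable bandit classification. In our setting, a class of Littlestone dimension $d\le T$ has regret between $\Omega(\sqrt{dT})$ and $\widetilde O(\sqrt{KdT})$ for both adversaries, by the arguments in [DH13]. Monotone policies therefore nearly attain the largest possible gap.

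**Techniques.** Several ingredients have earlier sources.

- Recursive subsampling of alternating sums and maxima underlies sparse planning [KMN02] and edit-distance approximation [AKO10].
- Our commitment rule is a form of "picking a winner" [AAFL96].
- Starting from a tiny weight, so as to lose almost nothing to a baseline, follows [EKMW08].
- The chain of improvers follows online boosting [BHKL15].
- Estimating differences over the dyadic pieces of an interval is used in [CLM26] for two-dimensional pricing, where rewards come from a distribution function.

## 2 Preliminaries

An *oblivious* adversary fixes all contexts $x_t$ and reward vectors $r_t\in[0,1]^K$ before play. By conditioning, upper bounds in this model also cover random sequences, including i.i.d. ones. An *adaptive* adversary may use $a_1,\dots,a_{t-1}$ to choose $(x_t,r_t)$.

The learner knows the integers $N,K,T,V$, with $K,T\ge2$. For the upper bound we pad $N$ to a power of two. A *dyadic interval* is a set $\{iw+1,\dots,(i+1)w\}$ with $w$ a power of two. The maximal dyadic subintervals of an integer interval partition it, and at most two of them have any given length. The notation $\widetilde O$ hides powers of $\log(NKT)$, whose degree may depend on $\alpha$.

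### 2.1 Pricing and Bidding

In posted pricing, a price $p\in[0,1]$ earns $p\,\mathbb I(p\le v_t)$, where the buyer's value $v_t$ is hidden. In a first-price auction, the bidder knows its value $v_t\in[0,1]$ but not the highest competing bid $c_t$. A bid $p$ earns $(v_t-p)_+\,\mathbb I(p\ge c_t)$, where the bidder abstains if $p>v_t$.

In both problems, one bit of feedback determines the reward. Rounding prices down, or bids up, to a uniform grid of $K$ points preserves monotonicity and costs at most $1/(K-1)$ per round.

### 2.2 Improvers

Suppose that the learner receives a *baseline action* $f_t$ together with $x_t$. Write $d_t(a):=r_t(a)-r_t(f_t)$.

**Definition 2.1.** An algorithm is a *$(\Gamma,\eta)$-improver* if, for every fixed sequence $(x_t,r_t,f_t)_{t\le n}$ of unknown length $n\le T$ and every $\pi\in\Pi_V$,

$$\mathbb E\sum_{t\le n}d_t(a_t)\ \ge\ \frac1\Gamma\sum_{t\le n}d_t(\pi(x_t))-\eta .$$

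We call $\sum_t d_t(a_t)$ the algorithm's *gain*.

### 2.3 Basics on Concentration and Indices

We use Bernstein's inequality. A sum of independent centered variables, each at most $M$ in absolute value and with total variance at most $v$, exceeds $y$ with probability at most $\exp(-y^2/(2v+2My/3))$. We also use Chernoff's bounds for a binomial variable $X$:

$$\mathbb P(X\ge2u)\le e^{-u/3}\ \text{ if }u\ge\mathbb EX,\qquad \mathbb P(X\le(1-\delta)u)\le e^{-\delta^2u/2}\ \text{ if }0\le u\le \mathbb EX,\ \delta\in[0,1].$$

For $b>0$ and a finite family $y=(y_i)$ of numbers in $[0,1]$, define

$$h_b(y):=\max\big\{g\in[0,1]:\ |\{i:y_i\ge g\}|\ge gb\big\}.$$

This is a rescaled $h$-index, closely related to the Ky Fan metric. It is nondecreasing in each entry, ignores zero entries, and vanishes on the empty family.

**Lemma 2.2.** *Let $h=h_b(y)$.*

1. *For $0\le g\le h$, at least $gb$ entries are at least $g$. At most $hb$ entries exceed $h$.*
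2. *If $y_i\le y_i'+y_i''+e$ for all $i$, with $e\ge0$, then $h\le h_b(y')+h_b(y'')+e$. In particular, $h_b$ is $1$-Lipschitz in the maximum norm.*
3. *Form $\tilde y$ by keeping each entry independently with probability $p$. For $\epsilon\in(0,1]$, we have $|h_{pb}(\tilde y)-h|\le\epsilon$ with probability at least $1-2e^{-\epsilon^2pb/3}$.*

*Proof.* The first claim of (1) follows from the definition. The second is trivial if $h=1$. Otherwise, let $g\downarrow h$ in $|\{i:y_i\ge g\}|<gb$.

Suppose that (2) fails. Then every $i$ with $y_i\ge h$ has $y'_i>h_b(y')$ or $y''_i>h_b(y'')$. By (1) there are at most $(h_b(y')+h_b(y''))b<hb$ such indices, a contradiction.

For (3), the number of kept entries exceeding $h$ has mean at most $pbh$. By Bernstein's inequality, it is at most $pb(h+\epsilon)$ except with probability $e^{-\epsilon^2pb/3}$. This gives $h_{pb}(\tilde y)\le h+\epsilon$. The other direction is trivial if $h\le\epsilon$. Otherwise, by Chernoff's bound, at least $pb(h-\epsilon)$ entries of value at least $h$ are kept, except with probability $e^{-\epsilon^2pb/2}$. ∎

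## 3 Main Results and Proof Plan

Let $L:=\lceil\log_2(4NKT)\rceil$.

**Theorem 3.1.** *There is a universal constant $c$ such that, for every integer $k\ge1$, some algorithm satisfies*

$$R_T(\Pi_V)\ \le\ (2k)^{ck^2}L^{ck}\,K^{5/(2k)}\sqrt{(K+V)T}$$

*against every oblivious adversary. For fixed $k$, it runs in time polynomial in $N,K,T$.*

Taking $k=\lceil5/(2\alpha)\rceil$ gives the informal statement. Taking $k=\lceil(\ln K/\ln L)^{1/3}\rceil$ gives

$$R_T(\Pi^\uparrow)\le L^{O(1)}\exp\!\big(O((\ln K)^{2/3}(\ln L)^{1/3})\big)\sqrt{KT}.$$

This is $K^{1/2+o(1)}\sqrt T$ when $N$ and $T$ are polynomial in $K$.

**Corollary 3.2.** *Fix $\alpha>0$, and let the adversary be oblivious.*

1. *Pricing and bidding admit regret $\widetilde O(T^{2/3+\alpha})$ against all nondecreasing policies $[N]\to[0,1]$.*
2. *A $K$-armed bandit admits regret $\widetilde O(K^\alpha\sqrt{(K+V)T})$ against all action sequences $u_1,\dots,u_T$ with $\sum_t|u_{t+1}-u_t|\le V$.*

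*Proof.* For (1), use Section 2.1 with $K=\lceil T^{1/3}\rceil+1$. For (2), take $x_t=t$. ∎

The pricing exponent is optimal, by the $\Omega(T^{2/3})$ lower bound of [KL03]. In (2), the switching bound of Exp3.S [ACFS02] gives $\widetilde O(\sqrt{K(1+V)T})$.

**Theorem 3.3.** *The following hold for every algorithm.*

1. *If $V\le(N-1)(K-1)$ and $T\ge K+V$, some oblivious adversary forces $R_T(\Pi_V)=\Omega(\sqrt{(K+V)T})$. In particular, for $T\ge K$ one forces $R_T(\Pi^\uparrow)=\Omega(\sqrt{KT})$.*
2. *Let $K\ge4$. If $V<N$ and $T\ge K(1+V)$, some adaptive adversary forces $R_T(\Pi_V)=\Omega(\sqrt{K(1+V)T})$. If $N\ge K$ and $T\ge K^2$, one forces $R_T(\Pi^\uparrow)=\Omega(K\sqrt T)$.*

Theorem 3.3 is proved in Appendix A. For Theorem 3.1, we build an improver in three steps and then boost it.

**Step 1: Find a Regular Tree.** If the comparator is far ahead of the baseline, part of its advantage lies on a regular tree. A few numbers, called a *profile*, describe the shape of this tree. The algorithm guesses them (Section 4).

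**Step 2: Estimate on a Sparse Subtree.** Given the profile, we estimate the quality of a node by probing few actions per context (Section 5).

**Step 3: Commit and Collect.** Context intervals commit to smaller and smaller groups of actions. Once a single action remains, we bet on it (Section 6).

> **Algorithm 1 (Improve).**
> 1. Draw a shift and a profile uniformly at random (Section 4.1). If the profile is not admissible, always play the baseline.
> 2. Draw the samples (Section 5.1) and the pairs $(\ell_j,i_j)$ (Section 6.1).
> 3. At time $0$, commit the interval $[N]$ to the group $[K]$.
> 4. In each round, draw $\omega_t$ (Section 5.2). Serve the probe or bet that it designates, if there is one, and otherwise play $f_t$. Then update the estimates, bets and commitments.

All draws are independent. Throughout, we use the parameters

$$B:=\lceil(2K)^{1/k}\rceil,\qquad W:=4(B^k+kV),\qquad \gamma_j:=(2k+4)^{-j},\qquad \epsilon:=\gamma_{k+1},$$

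$$\Lambda:=100kL,\quad \Lambda':=\Lambda/\epsilon^2,\quad D:=16L+1,\quad \Xi:=kDB(2\Lambda')^{k+1},\quad \Theta:=2^{k+5}L^{2k+4}/\epsilon .$$

For fixed $k$, we have $W=O(K+V)$ and $\Xi=\widetilde O(B)$, while $1/\epsilon,\Lambda,\Lambda',D,\Theta$ are at most polylogarithmic. In Sections 4–6, the sequence $(x_t,r_t,f_t)_{t\le n}$ is fixed.

## 4 Find a Regular Tree in the Comparator

### 4.1 Groups, Profiles and Qualities

A *shift* is an integer $\sigma\in\{0,\dots,B^{k-1}-1\}$. For $0\le j\le k$, two actions lie in the same *level-$j$ group* if they give the same value of $\lfloor(a-1+\sigma)/B^{k-j}\rfloor$. Since $K\le B^k/2$ and $B\ge2$, the only level-$0$ group is $[K]$. Level-$k$ groups are single actions. Each group splits into at most $B$ groups of the next level.

A *profile* is a tuple $(w_1,\dots,w_k,b_1,\dots,b_k,\theta,\lambda)$ with entries in $\{1,2,4,\dots,2^{L-1}\}$. There are $L^{2k+2}$ profiles. Put $m_j:=b_1\cdots b_j$ and $m:=m_k$. The profile is *admissible* if $N\ge w_1\ge\dots\ge w_k$ and

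$$m_jB^{k-j}\le W\quad(j\in[k]),\qquad \theta\le\lambda\le T/m,\qquad m\theta\ge\sqrt{\Xi WT}.\tag{1}$$

A *level-$j$ interval* is a dyadic interval of contexts of length $w_j$, where $w_0:=N$. Level-$k$ intervals are called *columns*. A *level-$j$ node* is a pair $(I,J)$ of a level-$j$ interval and a level-$j$ group. Its *children* are the level-$(j+1)$ nodes $(I',J')$ with $I'\subseteq I$ and $J'\subseteq J$. The *root* is $([N],[K])$, and a *leaf* is a pair $(I,a)$ of a column and an action.

For each column, list the rounds whose context lies in it, and cut the list into consecutive pieces of $\lambda$ rounds. The pieces other than the first are the column's *blocks*. The last block may be incomplete. Because first pieces are excluded, there are at most $T/\lambda$ blocks in total.

For a complete block $\beta$ and an action $a$, let $S_0=0,S_1,\dots,S_\lambda$ be the partial sums of $d_t(a)$ along $\beta$. Define

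$$Q(\beta,a):=\operatorname{clip}_{[0,1]}\ \min\Big\{\frac{S_\lambda}{\theta},\ D+\frac{\min_sS_s}{\theta}\Big\}.\tag{2}$$

So quality $1$ means that $a$ gains at least $\theta$ and is never more than $(D-1)\theta$ behind.

For an interval of rounds $U$, the *quality* of a leaf is

$$Q((I,a),U):=h_{1/\epsilon}\big(Q(\beta,a):\ \beta\subseteq U\text{ a complete block of }I\big).\tag{3}$$

For a node of level $j-1$, with $(I',J')$ ranging over its children, it is

$$Q((I,J),U):=h_{b_j}\Big(\big(\max_{J'}Q((I',J'),U)\big)_{I'}\Big).\tag{4}$$

Quality is nondecreasing in $U$. It is also nearly subadditive.

**Lemma 4.1.** *For every node $\nu$ and $s\le t\le n$,*
$$Q(\nu,[s,n])\le Q(\nu,[s,t-1])+Q(\nu,[t+1,n])+\epsilon .$$

*Proof.* Among the blocks of a column that lie in $[s,n]$, at most one lies in neither $[s,t-1]$ nor $[t+1,n]$. A family with one nonzero entry has $h_{1/\epsilon}\le\epsilon$. Applying Lemma 2.2(2) twice proves the claim for leaves. The inequality is preserved by maxima and, by Lemma 2.2(2), by $h_{b_j}$. ∎

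### 4.2 A Large Advantage Gives a Good Profile

We first treat a single context interval.

**Lemma 4.2.** *Let $Y_0=0,Y_1,\dots,Y_\tau$, with $\tau\le T$, have increments in $[-1,1]$ and satisfy $Y_\tau\ge8L^2/\epsilon$. Then there are powers of two $1\le\theta\le\lambda\le T$, with $\theta\ge\epsilon Y_\tau/(16L^2)$, such that at least $2/\epsilon$ dyadic intervals of $\lambda$ increments have quality $1$ in the sense of (2).*

*Proof.* Put $M=2L/\epsilon$ and $H=Y_\tau/M\ge4L$. Let $\theta$ be the power of two in $(H/(8L),H/(4L)]$.

Let $e_i$ be the first time with $Y\ge iH$. For $i\in[M]$, let $s_i$ be the last time before $e_i$ with $Y\le(i-1)H+1$. The time $e_{i-1}$ satisfies this inequality, so $s_i\ge e_{i-1}$ and the intervals $(s_i,e_i]$ are disjoint. From $s_i$ to $e_i$, the walk gains at least $H-1\ge H/2$ and stays in $[(i-1)H,\,iH+1]$.

Split $(s_i,e_i]$ into at most $2L$ dyadic intervals. One of them gains at least $H/(4L)\ge\theta$, and its partial sums are at least $-2H\ge-16L\theta$. So it has quality $1$ and length at least $\theta$. Among the $M$ intervals obtained, at least $M/L=2/\epsilon$ have the same length $\lambda$. ∎

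**Lemma 4.3.** *Let $\pi\in\Pi_V$ satisfy $A:=\sum_td_t(\pi(x_t))\ge\Theta\sqrt{\Xi WT}$. For at least half of the shifts, there is an admissible profile with $m\theta\ge A/\Theta$ and $Q(\mathrm{root},[1,n])=1$.*

*Proof.* **Choosing the shift.** Let $u_j$ be the number of maximal context intervals on which the level-$j$ group of $\pi$ is constant. For $j\ge1$, a uniform shift separates $a$ from $a'$ at level $j$ with probability at most $|a-a'|/B^{k-j}$. Hence

$$\mathbb E\sum_{j=1}^ku_jB^{k-j}\le B^k+kV=W/4 .$$

By Markov's inequality, at least half of the shifts satisfy $2u_jB^{k-j}\le W$ for every $j$. Fix such a shift.

Let $\mathcal P_j$ be the partition of $[N]$ into maximal dyadic intervals on which the level-$j$ group of $\pi$ is constant. Then $\mathcal P_{j+1}$ refines $\mathcal P_j$, and

$$\mathcal P_j\text{ has at most }2u_j\le W/B^{k-j}\text{ members of each length.}\tag{5}$$

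**Choosing the scales.** For $I\in\mathcal P_k$, let $A(I)$ be the contribution to $A$ of the rounds with $x_t\in I$. By (5), $|\mathcal P_k|\le WL$. Since $A\le T$, the hypothesis implies $W\le T$, and so $A\ge\Theta W\ge16L^3W/\epsilon$. Therefore the intervals with $A(I)\ge8L^2/\epsilon$ contribute at least $A/2$.

Apply Lemma 4.2 to each of these intervals, using the increments $d_t(\pi(x_t))$ on its rounds. This gives parameters $\theta(I),\lambda(I)$ with $\sum_I\theta(I)\ge\epsilon A/(32L^2)$. Assign to $I$ the type $(w_1,\dots,w_k,\theta(I),\lambda(I))$, where $w_j$ is the length of the member of $\mathcal P_j$ containing $I$. There are at most $L^{k+2}$ types, so the intervals of some type form a set $\mathcal L$ with

$$|\mathcal L|\,\theta\ge\epsilon A/(32L^{k+4}).$$

**Choosing the branching numbers.** Consider the tree with root $[N]$ whose level-$j$ vertices are the members of $\mathcal P_j$ that contain an element of $\mathcal L$. For $j=k,\dots,1$, prune it as follows.

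Classify the level-$(j-1)$ vertices by their number of children, rounded down to a power of two. Keep the class with the most children in total, and call its power of two $b_j$. Trim each kept vertex to exactly $b_j$ children, and delete vertices with no remaining leaves.

Before this step, all level-$j$ vertices have equally many leaves. So the step keeps at least a $1/(2L)$ fraction of the leaves. At the end, $m\ge|\mathcal L|/(2L)^k$, and thus $m\theta\ge A/\Theta\ge\sqrt{\Xi WT}$.

**Checking the profile.** The final tree has $m_j$ vertices at level $j$, all of length $w_j$. Hence (5) gives the first condition in (1). Its $m$ leaves are disjoint and each is visited at least $\lambda$ times, so $\lambda\le T/m$. The profile is therefore admissible.

Pair each vertex with the group that $\pi$ uses on it. Each leaf has at least $2/\epsilon-1\ge1/\epsilon$ complete blocks of quality $1$, so it has quality $1$ by (3). By (4) and induction, so does the root. ∎

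## 5 Estimate Qualities on a Sparse Subtree

In Sections 5 and 6, we fix a shift and an admissible profile. Set

$$q:=\Big\lfloor\frac{B(2\Lambda')^kW}{m}\Big\rfloor,\qquad \rho:=\frac{\Lambda'\lambda}{\theta^2}.$$

Here $q$ will bound the number of actions probed in a column by one stage, and $\rho$ is the rate of each probe. By (1), we have $q\ge1$ and

$$kq\rho\le\frac{\Xi}{2D}\cdot\frac{WT}{(m\theta)^2}\le\frac12,\qquad \rho\theta\ge\Lambda'.\tag{6}$$

In particular $\rho\ge1/T$, so $kq\le T$.

### 5.1 Choosing What to Watch

For $2\le j\le k$, each level-$(j-1)$ node $(I,J)$ draws a *sample*. The sample contains each level-$j$ subinterval of $I$ independently with probability $p_j:=\min\{1,\Lambda'/b_j\}$. Different nodes have independent samples, even when they share the same interval.

Suppose that a level-$(j-1)$ interval $I$ commits to a group $J$ at time $t$, meaning at the end of round $t$. Then *stage $j$* starts on $I$, and runs until the end of the sequence. Its *candidates* are all the children of $(I,J)$.

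The stage *watches* its candidates. Whenever it watches a node, it also watches every child of that node whose interval is in the node's sample.

### 5.2 Probing the Leaves

A *slot* is an element of $[k]\times[q]$. In each round, we draw an independent label $\omega_t$. It equals $\mathsf{bet}$ with probability $1/2$. For each slot $z$, it equals $(z,+)$ and $(z,-)$ with probability $\rho/2$ each. Otherwise it equals $\mathsf{idle}$. This is possible by (6).

In each column, stage $j$ assigns the slots $(j,1),\dots,(j,q)$ to its watched leaves in increasing order of action. A leaf that gets no slot has all its estimates set to zero.

A leaf with action $a$ and slot $z$ runs a *probe* on every block of its column that begins after the stage starts. In the rounds of that block, the probe plays $a$ if $\omega_t=(z,+)$ and plays $f_t$ if $\omega_t=(z,-)$. It records the partial sums $\widehat S_s$ of

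$$\widehat d_t:=\frac2\rho\Big(\mathbb I(\omega_t=(z,+))\,r_t(a)-\mathbb I(\omega_t=(z,-))\,r_t(f_t)\Big).\tag{7}$$

These increments satisfy $\mathbb E\widehat d_t=d_t(a)$, $|\widehat d_t|\le2/\rho$ and $\mathbb E\widehat d_t^{\,2}\le4/\rho$. The probe stops early if $\widehat S_s<-D\theta$.

Define $\widehat Q(\beta,a)$ by (2), with $\widehat S$ in place of $S$. If the probe stops early, this value is zero however the walk would have continued. Define $\widehat Q$ for watched leaves by (3). For other watched nodes use (4), restricted to the sampled subintervals and with $p_jb_j$ in place of $b_j$. A stage that starts at time $t$ therefore knows $\widehat Q(\nu,[t+1,t'])$ at time $t'$.

**Definition 5.1 (Clean Event).** The samples and labels are *clean* if the following hold.

- **(C1)** For every slot $z$, complete block and action, the walk defined by (7) on the whole block satisfies $\max_s|\widehat S_s-S_s|\le\epsilon\theta$. Moreover, at most $2\rho\lambda$ rounds of the block have a label $(z,\pm)$.
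- **(C2)** For every node with a sample and every interval of rounds, restricting the family of true qualities in (4) to the sample, and using $h_{p_jb_j}$, changes the value by at most $\epsilon$.
- **(C3)** For every non-leaf node $(I,J)$, the stage started by committing $I$ to $J$ would watch at most $q$ leaves in each column.

These conditions range over all possible probes and commitments. They do not depend on which ones take place.

**Lemma 5.2.** *The clean event has probability at least $1/2$.*

*Proof.* For (C1), the centered increments are bounded by $3/\rho$, and $\epsilon\theta\le\lambda$. By Bernstein's inequality, a given partial sum is inaccurate with probability at most

$$2\exp\Big(-\frac{\epsilon^2\theta^2\rho}{10\lambda}\Big)=2e^{-\Lambda/10}.$$

There are at most $KT^2$ choices of slot, action and final round. Since $\rho\lambda\ge\Lambda$, each of the at most $T^2$ label counts is too large with probability at most $e^{-\Lambda/3}$.

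For (C2), nothing changes if $p_j=1$. Otherwise, Lemma 2.2(3) gives failure probability $2e^{-\Lambda/3}$ for each of at most $kNKT^2$ choices.

For (C3), fix a level-$(j-1)$ node and a column inside its interval. For $j\le i\le k$, let $X_i$ count the watched level-$i$ nodes whose interval contains the column. Put

$$\zeta_i:=B(2\Lambda')^i\,\frac{W}{m_iB^{k-i}}\ \ge\ B(2\Lambda')^i,$$

where the inequality uses (1). Then $X_j\le B\le\zeta_j$.

Each of the $X_i$ nodes independently samples the level-$(i+1)$ interval containing the column, and if it does, it contributes at most $B$ children. So, given the samples at levels below $i$, the count $X_{i+1}$ is at most $B$ times a $\mathrm{Bin}(X_i,p_{i+1})$ variable. If $X_i\le\zeta_i$, this variable has mean at most

$$\zeta_i\Lambda'/b_{i+1}=\zeta_{i+1}/(2B),$$

and the right side is at least $\Lambda$. Thus $X_{i+1}\le\zeta_{i+1}$ except with probability $e^{-\Lambda/3}$. If no step fails, then $X_k\le\lfloor\zeta_k\rfloor=q$. There are at most $k^2NK$ steps over all nodes and columns.

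The total failure probability is at most $6k^2NKT^2e^{-\Lambda/10}\le1/2$. ∎

**Lemma 5.3.** *On the clean event, every candidate $\nu$ of a stage that starts at time $t$ satisfies*
$$|\widehat Q(\nu,[t+1,t'])-Q(\nu,[t+1,t'])|\le k\epsilon\qquad\text{for all }t'\le n .$$

*Proof.* By (C3), every watched leaf has a slot. By (C1), its block estimates have error at most $\epsilon$, and by Lemma 2.2(2) so does its own estimate. By Lemma 2.2(2) and (C2), each step towards the root adds at most $\epsilon$ to the error. A candidate is at most $k-1$ steps from the leaves. ∎

### 5.3 The Cost of Probing

The next bound does not use the clean event.

**Lemma 5.4.** *The expected total gain in the rounds played by probes is at least $-\frac12\sqrt{\Xi WT}$.*

*Proof.* Fix a slot and a block. Whether they carry a probe, and for which action $a$, is decided before the block begins. While the probe runs, its conditional expected gain in round $t$ is $(\rho/2)d_t(a)$. This is $\rho/2$ times the conditional expected increment of $\widehat S$.

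By the stopping rule and (6), the final value of $\widehat S$ is at least $-D\theta-2/\rho\ge-2D\theta$. So the probe has expected gain at least $-\rho D\theta$. Summing over $kq$ slots and at most $T/\lambda$ blocks, the expected loss is at most

$$kq\,\frac T\lambda\,\rho D\theta=\frac{kqD\Lambda'T}{\theta}\le\frac{\Xi WT}{2m\theta}\le\frac12\sqrt{\Xi WT}.\qquad∎$$

## 6 Commit and Collect the Gain

### 6.1 A Random Commitment Rule

For each $j\in[k]$, draw $\ell_j$ uniformly from $[k]$. Also draw $i_j\in[B]$, with $\mathbb P(i_j=i)$ proportional to $1/i$. Since $1+\ln B\le L$, we have $\mathbb P(i_j=i)\ge1/(iL)$.

Suppose that stage $j$ starts on some interval at time $t$. A candidate $\nu$ *fires* at the first time $t'$ with

$$\widehat Q(\nu,[t+1,t'])\ge2\ell_j\gamma_j .$$

Each level-$j$ subinterval $I'$ has at most $B$ candidates $(I',J')$. When the $i_j$-th of them fires, $I'$ commits to that candidate's group. Ties are broken in a fixed order. If fewer than $i_j$ fire, $I'$ never commits.

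Stage $j$ uses its own slots and keeps probing after these commitments. So its estimates do not depend on $(\ell_j,i_j)$ or on later pairs.

Call a level-$j$ interval $I$ *successful* if it commits to a group $J$ at a time $t$ with $Q((I,J),[t+1,n])\ge\gamma_j$. Let $\kappa:=B^{-1/k}/(kL)$.

**Lemma 6.1.** *Suppose that $Q(\mathrm{root},[1,n])=1$, and condition on clean samples and labels. The expected number of successful columns is at least $(\kappa\gamma_k)^km$.*

*Proof.* The level-$0$ interval is successful. Fix $j\in[k]$ and condition on the pairs of levels below $j$. This determines all the estimates of stage $j$.

Consider a successful level-$(j-1)$ interval that commits at time $t$. By Lemma 2.2(1), at least $\gamma_{j-1}b_j$ of its level-$j$ subintervals have a candidate of quality at least $\gamma_{j-1}$ on $[t+1,n]$. We show that each such subinterval $I'$ is successful with probability at least $\kappa$.

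Put $\delta=2\gamma_j$, so that $\gamma_{j-1}=(k+2)\delta$. Let $C_\ell$ be the set of candidates $\nu$ of $I'$ with $\widehat Q(\nu,[t+1,n])\ge\ell\delta$. Since $k\epsilon\le\delta$, Lemma 5.3 gives

$$1\le|C_{k+1}|\le\dots\le|C_1|\le B .$$

So some $\ell\in[k]$ has $|C_{\ell+1}|\ge B^{-1/k}|C_\ell|$.

With probability $1/k$, we have $\ell_j=\ell$. In that case exactly the members of $C_\ell$ fire, in an order independent of $i_j$. Each is chosen with probability at least $1/(L|C_\ell|)$. Hence, with probability at least $\kappa$, we have $\ell_j=\ell$ and the chosen candidate $\nu$ lies in $C_{\ell+1}$.

Let $t'$ be the time at which $\nu$ fires. Then $\widehat Q(\nu,[t+1,t'-1])<\ell\delta$. By Lemmas 4.1 and 5.3,

$$Q(\nu,[t'+1,n])\ge\big((\ell+1)\delta-k\epsilon\big)-\big(\ell\delta+k\epsilon\big)-\epsilon=2\gamma_j-(2k+1)\epsilon\ge\gamma_j .$$

So $I'$ is successful. The expected number of successful intervals is therefore multiplied by at least $\kappa\gamma_{j-1}b_j\ge\kappa\gamma_kb_j$ at level $j$. ∎

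### 6.2 Betting on a Single Action

Many columns may commit to poor actions, so we must exploit the good commitments while losing almost nothing on the others. Let $\mu:=\Lambda/(4\epsilon\theta)$.

Suppose that a column commits to the action $a$. The corresponding leaf fired in stage $k$, so it has a slot there. On every block of the column that begins after the commitment, we open a *bet* with wealth $Z=T^{-2}$. In each round of the block, while the bet is open, we do the following.

1. If $\omega_t=\mathsf{bet}$, play $a$ with probability $Z$, and play $f_t$ otherwise.
2. Update $Z\leftarrow Z(1+\mu\widehat d_t)$, using the increment of the leaf's stage-$k$ probe.
3. If $Z\ge1$, the bet is *won* and closes. It also closes if the probe stops.

Since $|\mu\widehat d_t|\le2\mu/\rho=\epsilon\theta/(2\lambda)\le1/2$, the wealth stays positive.

**Lemma 6.2.** *The expected total gain in the rounds labeled $\mathsf{bet}$ is at least $\frac1{2\mu}\mathbb E[\text{number of bets won}]-1$. On the clean event, every successful column wins a bet.*

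*Proof.* Given the past, an open bet has expected gain $Zd_t(a)/2$, and its wealth changes by $\mu Zd_t(a)$ in expectation. So the expected total gain is $1/(2\mu)$ times the expected total change of wealth. Final wealths are positive, and are at least $1$ for bets that are won. Initial wealths sum to at most $1/T$, and $1/(2\mu T)\le1$. This proves the first claim.

A successful column has a complete block, beginning after its commitment, with $Q(\beta,a)\ge\gamma_k\ge6\epsilon$. By (C1), the probe on this block does not stop early, and

$$\widehat S_\lambda\ge5\epsilon\theta,\qquad \sum_{t\in\beta}\widehat d_t^{\,2}\le2\rho\lambda\cdot\frac4{\rho^2}=\frac{8\epsilon^2\theta^2}{\Lambda}.$$

Recall that $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$. If the bet has not been won earlier, then at the end of the block

$$\ln Z\ge-2\ln T+\tfrac54\Lambda-\tfrac12\Lambda\ge0,$$

so it is won then. ∎

## 7 Putting Everything Together

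**Lemma 7.1.** *Algorithm 1 is a $(\Gamma,\eta)$-improver with*
$$\Gamma:=\frac{2L^{2k+2}\Lambda\Theta}{\epsilon(\kappa\gamma_k)^k},\qquad\eta:=2\sqrt{\Xi WT}.$$

*Proof.* Fix $\pi\in\Pi_V$ and let $A=\sum_td_t(\pi(x_t))$. Given any shift and profile, the expected gain is at least $-\sqrt{\Xi WT}$. For an admissible profile this follows from Lemmas 5.4 and 6.2, and otherwise the gain is zero. Since $\Gamma\ge\Theta$, this proves the claim when $A<\Theta\sqrt{\Xi WT}$.

Otherwise, with probability at least $\frac12L^{-(2k+2)}$, the algorithm draws a shift and profile given by Lemma 4.3. In that case, Lemmas 5.2, 6.1 and 6.2 raise the lower bound on the expected gain by

$$\frac1{2\mu}\cdot\frac12(\kappa\gamma_k)^km=\frac{\epsilon(\kappa\gamma_k)^k}{\Lambda}\,m\theta\ge\frac{\epsilon(\kappa\gamma_k)^k}{\Lambda\Theta}\,A .$$

So the overall expected gain is at least $A/\Gamma-\sqrt{\Xi WT}$. ∎

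It remains to boost. We chain copies of the improver and give most rounds to the later copies, whose baselines are already good.

**Lemma 7.2.** *A $(\Gamma,\eta)$-improver with $\Gamma,\eta\ge1$ yields an algorithm with $R_T(\Pi_V)\le12\,\Gamma^2\eta\ln T$ against every oblivious adversary.*

*Proof.* Use $M=\lceil4\Gamma\ln T\rceil$ independent copies. For $0\le i\le M$, let $\phi_i$ be proportional to $(1+\frac1{2\Gamma})^i$, normalized so that $\sum_{i=1}^M\phi_i=1$. Then $\phi_0\le(1+\frac1{2\Gamma})^{-M}\le1/T$.

In round $t$, set $a_t^0=1$. For $i=1,\dots,M$, copy $i$ proposes an action $a^i_t$, given the context $x_t$ and the baseline $a_t^{i-1}$. Draw an *owner* $o_t\in[M]$ independently, with probabilities $\phi_i$, and play its proposal. Only the owner sees the reward and updates. The other copies return to their states from before the round.

Fix $\pi\in\Pi_V$ and put

$$G_i:=\mathbb E\sum_{t=1}^T\big(r_t(\pi(x_t))-r_t(a_t^i)\big).$$

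The proposals of round $t$ are independent of $o_t$. So the regret against $\pi$ is $\sum_{i=1}^M\phi_iG_i$.

Condition on all the owners and on the internal randomness of copies $1,\dots,i-1$. Because the adversary is oblivious, this fixes every $a^{i-1}_t$. Copy $i$ therefore faces a fixed sequence on the rounds that it owns, and Definition 2.1 applies. Take expectations, and use again that $o_t$ is independent of the proposals of round $t$. This gives

$$\phi_i(G_{i-1}-G_i)\ge\phi_iG_{i-1}/\Gamma-\eta .$$

Equivalently,

$$\phi_iG_i\le\Big(1-\frac1\Gamma\Big)\Big(1+\frac1{2\Gamma}\Big)\phi_{i-1}G_{i-1}+\eta .$$

The coefficient lies in $[0,1-\frac1{2\Gamma}]$, and $\phi_0G_0\le1$. By induction, $\phi_iG_i\le2\Gamma\eta$ for every $i$. Summing over the $M\le6\Gamma\ln T$ copies proves the claim. ∎

*Proof of Theorem 3.1.* Since $\kappa^{-k}=B(kL)^k$, both $\Gamma$ and $\Xi$ are at most $B\,(2k)^{O(k^2)}L^{O(k)}$. Also $B\le2(2K)^{1/k}$, so $B\le4K^{1/k}$ and $W\le2^{O(k)}(K+V)$. Lemmas 7.1 and 7.2 give

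$$R_T(\Pi_V)\le24\,\Gamma^2\sqrt{\Xi WT}\,\ln T\le(2k)^{O(k^2)}L^{O(k)}K^{5/(2k)}\sqrt{(K+V)T}.$$

Each copy has at most $(k+1)NK$ nodes and $T$ slots, and indices are computed by sorting. For fixed $k$, the number of copies is $\widetilde O(K^{1/k})$. So the running time is polynomial. ∎

## Appendix A: Proof of Theorem 3.3

Both constructions present the contexts $1,\dots,S$ in order, each for $\tau=\lfloor T/S\rfloor$ rounds. Any remaining rounds have zero rewards. Since $S\le T$, we have $S\tau\ge T/2$. Policies on $[S]$ are extended to $[N]$ by repeating their last value.

**Oblivious Adversaries.** We use Theorem 5.1 of [ACFS02]. For $K\ge2$ and any horizon $\tau$, there is a distribution over reward sequences on which every bandit algorithm has expected regret at least $\frac1{20}\min\{\sqrt{K\tau},\tau\}$.

Take $S=1+\lfloor V/(K-1)\rfloor\le N$. Every map $[S]\to[K]$ then belongs to $\Pi_V$, and $\max\{K,V\}\le SK\le2T$. In particular $\tau\ge K/4$. Use an independent hard instance at each context. Observations from other contexts act as internal randomness, so the expected regret is

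$$\Omega(S\sqrt{K\tau})=\Omega(\sqrt{(K+V)T}).$$

Some fixed reward sequence attains this bound. The claim for $\Pi^\uparrow$ follows from $\Pi_0\subseteq\Pi^\uparrow$.

**Adaptive Adversaries.** The idea is to hide many two-armed problems, and to remove each one before the learner can solve it.

Let $P=\lfloor K/4\rfloor$. Take $S=V+1$ for $\Pi_V$, and $S=P$ for $\Pi^\uparrow$. In both cases $\tau\ge P$. For $x\in[S]$ and $o\in[P]$, the *cell* $(x,o)$ consists of the actions $2i-1$ and $2i$ at context $x$. Here $i=o$ for $\Pi_V$, and $i=x+o$ for $\Pi^\uparrow$. Put

$$n_0:=\lceil2\tau/P\rceil\le3\tau/P,\qquad\Delta:=1/(100\sqrt{n_0}).$$

Each cell has an independent uniform sign $\xi\in\{-1,1\}$. A cell is *live* until it has been played $n_0$ times. Rewards are drawn as independent Bernoulli variables. In a live cell, the even action has mean $\frac12+\xi\Delta$ and the odd action has mean $\frac12-\xi\Delta$. All other means are $\frac12$.

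*The comparator.* Let $\pi_o$ play, at each context $x$, the action of cell $(x,o)$ favored by its sign. In the first construction, $\pi_o$ has variation at most $S-1=V$. In the second, it is increasing on $[S]$. At each context, at most $\tau/n_0\le P/2$ cells ever stop being live. So, on average over $o$, the expected reward of $\pi_o$ is at least $S\tau/2+\Delta S\tau/2$.

*The learner.* We can generate its observations by giving each cell variables $Y_1,\dots,Y_{n_0}\in\{-1,1\}$, independent given $\xi$ and with mean $2\xi\Delta$. The $s$-th play of the cell returns $(1+Y_s)/2$ for the even action and $(1-Y_s)/2$ for the odd one.

After $s$ plays of a cell, Bayes' rule shows that the mean of its sign, given the learner's whole history, is

$$\tanh\big((Y_1+\dots+Y_s)\operatorname{artanh}(2\Delta)\big).$$

This is at most $3\Delta|Y_1+\dots+Y_s|$ in absolute value, and $\mathbb E|Y_1+\dots+Y_s|\le\sqrt{n_0}+2\Delta n_0$. For each cell and each $s<n_0$, the cell is played at most once with exactly $s$ earlier plays. So the learner's expected reward exceeds $S\tau/2$ by at most

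$$\Delta\cdot SPn_0\cdot3\Delta\big(\sqrt{n_0}+2\Delta n_0\big)\le\Delta S\tau/10 .$$

Averaged over the signs and over $o$, the regret is at least $\frac25\Delta S\tau=\Omega(\sqrt{SPT})$. Some fixed choice of signs and of $o$ attains this bound. Substituting the two values of $S$ completes the proof. ∎
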